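# The Price of an Unknown Horizon for Non-Convex Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal non-convex guarantees for SGD and Decentralized SGD (DSGD) use a step-size tuned to the number of iterations $T$. Horizon-free guarantees lose a logarithmic factor and, in existing high-probability analyses of DSGD, also the linear speed-up in the number of users $n$. We determine which of these losses are real. First, for non-decreasing $h$, a predetermined schedule can attain the rate $h(T)/\sqrt{nT}$ at all large $T$ if and only if $\sum_T 1/(Th(T)^2)<\infty$. The lower bound holds on every network and covers momentum, gradient tracking and AdaGrad-Norm. Second, the loss disappears with one bit of feedback. If the step-size is doubled or halved according to how far one model has moved, a single run attains the rate $1/\sqrt{nT}$ with high probability, simultaneously for all $T$, and almost surely converges as $o(T^{-1/2})$. The rule never restarts, and it needs neither the horizon, the initial gap nor the confidence level. Third, the same run converges as $\log T/(nT)$ on Polyak–Łojasiewicz costs. No predetermined schedule achieves both rates, even up to logarithmic factors. To our knowledge, these results are new even for $n=1$.

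## 1. Introduction

In decentralized learning, $n$ users minimize an average $f=\frac1n\sum_i f_i$ of local costs by exchanging models with their neighbours. Large models are usually trained once, and the stopping time is often decided during training. One therefore wants a guarantee for a single run that is valid whenever the run is stopped. For non-convex costs, the usual measure of performance is

$$X^T=\frac1{nT}\sum_{t\in[T]}\sum_{i\in[n]}\|\nabla f(x_i^t)\|^2,$$

where $x_i^t$ is the model of user $i$ in round $t$. With smoothness $L$, initial gap $\Delta$ and noise level $\sigma$, the benchmark is the centralized mini-batch rate

$$\rho_T=\sigma\sqrt{\frac{L\Delta}{nT}}.$$

Armacki & Sayed (2025) proved that DSGD attains the order $1/\sqrt{nT}$ in the high-probability (HP) sense. Their step-size depends on $T$, so each horizon refers to a different run. Their horizon-free bound contains both $\log T/\sqrt{nT}$ and $n/\sqrt T$, and they conclude that time-varying step-sizes forfeit the linear speed-up. This raises two questions. (i) What does a predetermined schedule lose by not knowing the horizon? (ii) Can one uninterrupted run match all the horizon-tuned runs at once?

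### 1.1 Literature Review

**Known Horizon.** Tuned SGD attains $\rho_T$ in expectation (Ghadimi & Lan, 2013) and in HP (Liu et al., 2023), and this rate is minimax optimal under bounded variance (Arjevani et al., 2023). Drori & Shamir (2020) prove matching lower bounds specific to SGD. For decentralized methods, see Koloskova et al. (2020) and Takezawa et al. (2026) for bounds in expectation, and Armacki & Sayed (2025) and Armacki et al. (2026) for HP bounds.

**Unknown Horizon.** The rate $\log T/\sqrt T$ is known for step-sizes proportional to $t^{-1/2}$ (Liu et al., 2023; Lu et al., 2024) and for AdaGrad-Norm (Ward et al., 2019). Jiang et al. (2025) give lower bounds specific to AdaGrad. Known almost sure rates approach $T^{-1/2}$ without reaching it (Sebbouh et al., 2021). For the last iterate on *convex* costs, Kornowski & Shamir (2026) show that horizon-free schedules are suboptimal, and Li et al. (2026) characterize the time-uniform overhead in the smooth case.

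When $\Delta$ is known, restarting from the initial model with doubled horizons attains $\mathcal O(\rho_T)$, but each restart discards the trained model. Tuning-free methods based on several runs incur logarithmic factors (Attia & Koren, 2024; Khaled & Jin, 2024).

**Feedback Rules.** Lowering the step-size when progress stalls goes back to Kesten (1958). Pesme et al. (2020) detect stalling from the distance travelled. Related tests are used to select batch sizes (Byrd et al., 2012). Potentials that add a step parameter to the cost appear in the analysis of stochastic trust-region and line-search methods (Blanchet et al., 2019; Paquette & Scheinberg, 2020). Our rule and its analysis draw on these ideas.

### 1.2 Contributions

We answer (i) with a necessary and sufficient condition (Theorems 3.3 and 3.4). Linear speed-up is compatible with a predetermined horizon-free schedule, but a loss slightly larger than $\sqrt{\log T}$ is unavoidable. We answer (ii) affirmatively (Theorem 3.5), with no logarithmic or iterated-logarithmic factor in $T$ and with the transient time of tuned DSGD. Finally, the advantage of feedback becomes polynomial if the run must also be fast on easy costs (Theorem 3.6 and Proposition 3.7).

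**Novelty.** The lower bound starts from an idea of Drori & Shamir (2020), who let noise lift the iterate onto plateaus of the cost. We construct plateaus that communication cannot undo, and we couple all horizons through Hardy's inequality. For the feedback rule, we show that the cumulative squared gradient is controlled by the *number of epochs*. Both rates then follow from counting epochs.

**Paper Organization.** Section 2 describes the methods, Section 3 states the results, Section 4 outlines the arguments and Section 5 concludes. The Appendix contains complete proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$, and a bar denotes an average over users. The letter $C$ denotes universal constants. Throughout, $v=\sigma^2/n$ and $\ell=\log(e/\delta)$, where $\delta\in(0,1)$.

## 2. Problem Setup and DSGD

There are $n\ge1$ users, who share a deterministic initial model $x^1$ in $\mathbb R^d$ or in a separable Hilbert space. In round $t$, user $i$ obtains a stochastic gradient $g_i^t=g_i(x_i^t;\xi_i^t)$, and DSGD performs the update

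$$x_i^{t+1}=\sum_{j\in[n]}w_{ij}\big(x_j^t-\alpha_tg_j^t\big),\qquad \alpha_t\ge0. \tag{1}$$

A schedule $\{\alpha_t\}$ is *predetermined* if it is a fixed infinite sequence. It may depend on every problem parameter. We set $S_t=\sum_{k\le t}\alpha_k$ and $Q_t=\sum_{k\le t}\alpha_k^2$.

Our lower bound applies to a larger class. A method is *open-loop*, with schedule $\{\alpha_k\}$ and spread $M\ge1$, if

$$x_i^t=x^1-\sum_{k<t}\sum_{j\in[n]}c_{ij}^{t,k}g_j^k,\qquad \alpha_k\le\sum_{j\in[n]}c_{ij}^{t,k}\le M\alpha_k, \tag{2}$$

where the coefficients are deterministic and vanish when $\alpha_k=0$. DSGD with a predetermined schedule has $M=1$, also with local steps or time-varying networks. So does gradient tracking with positive step-sizes. Heavy-ball momentum with parameter $\beta$ has $M=1/(1-\beta)$.

Algorithm 1 also uses the update (1), but selects the step-size by feedback. Its integer parameters $N_0$ and $p$ are specified in (3).

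> **Algorithm 1: DSGD with a displacement test**
>
> Set $N_1=N_0$. In epoch $k=1,2,\dots$:
>
> 1. Perform $N_k$ rounds of (1) with step-size $1/(64LN_k)$, followed by $p$ rounds with step-size $0$.
> 2. User 1 computes $\hat g_k=64L\,(x_1^{\rm start}-x_1^{\rm now})$, where $x_1^{\rm start}$ is its model at the start of the epoch. The test *passes* if $\|\hat g_k\|>100\sqrt{v/N_k}$.
> 3. Perform $p$ more rounds with step-size $0$, during which users relay the one-bit outcome.
> 4. If the test passed, set $N_{k+1}=\max\{N_k/2,N_0\}$. Otherwise, set $N_{k+1}=2N_k$.

All rounds, including those with step-size $0$, count toward $T$.

## 3. Main Results

### 3.1 Preliminaries

Let $W=[w_{ij}]$, $J=\frac1n\mathbf 1\mathbf 1^\top$ and $z_i^t=g_i^t-\nabla f_i(x_i^t)$. Let $\mathbb E_t$ denote expectation given the samples drawn before round $t$.

**(A1)** $W$ is doubly stochastic and $\lambda=\|W-J\|<1$.

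**(A2)** Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^1)-f^\star\le\Delta$, where $f^\star=\inf f$.

**(A3)** Samples are independent across users and rounds, $\mathbb E_tz_i^t=0$, and $\mathbb E_t\exp(\|z_i^t\|^2/\sigma_i^2)\le e$. We set $\sigma^2=\frac1n\sum_i\sigma_i^2$.

**(A4)** For all $x$, $\big(\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\big)^{1/2}\le A+B\|\nabla f(x)\|$.

The conditions on the cost and noise are those of Armacki & Sayed (2025), except that heterogeneity is bounded only on average over users. Let $\tau=\lambda/(1-\lambda)$, and fix integers $p$ and $N_0$ with

$$\lambda^p\le\frac1{800n},\qquad N_0\ge\max\big\{1,\;2p,\;\tau B,\;n\tau^2(1+A/\sigma)^2\big\}. \tag{3}$$

For $n=1$ we take $p=0$, and any $N_0\ge1$ is allowed. Set $\eta=1/64$ and $\alpha_{\max}=\eta/(LN_0)$, and define

$$e_t^2=\frac1n\sum_i\|x_i^t-\bar x^t\|^2,\qquad \omega_t^2=\frac1n\sum_i\|z_i^t\|^2,\qquad \gamma_t=\|\nabla f(\bar x^t)\|.$$

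**Lemma 3.1.** *Under (A3), for every $N\ge1$ and every vector $w$ determined before round $t$:*

1. $\mathbb E_t\exp\langle w,\bar z^t\rangle\le\exp(v\|w\|^2)$;
2. $\mathbb E_t\exp(\omega_t^2/\sigma^2)\le e$;
3. $\mathbb E_t\exp\Big(\frac1{12Nv}\max_{m\in[N]}\big\|\sum_{s=t}^{t+m-1}\bar z^s\big\|^2\Big)\le e$.

**Lemma 3.2.** *Let (A1), (A2) and (A4) hold, let $\alpha_t\le\alpha_{\max}$, and put $\tilde\lambda=(1+\lambda)/2$. Then*

$$\bar x^{t+1}=\bar x^t-\alpha_t\big(\nabla f(\bar x^t)+b^t+\bar z^t\big)\quad\text{with}\quad\|b^t\|\le Le_t, \tag{4}$$

$$e_{t+1}\le\tilde\lambda e_t+(1-\tilde\lambda)\,2\tau\alpha_t(A+B\gamma_t+\omega_t). \tag{5}$$

### 3.2 Predetermined Step-Sizes

Call an instance *homogeneous* if $f_1=\dots=f_n$, (A2) holds, and (A3) holds with i.i.d. samples and noise bounded by $\sigma$. For an open-loop method, define

$$\varepsilon_T^2=\min\Big\{L\Delta,\;\frac{\sigma^2}2,\;\frac1{16M}\min_{t<T}\frac{\Delta+LvQ_t}{S_t}\Big\},\qquad T_0=\Big\lceil\max\Big\{\frac v{L\Delta},\frac{L\Delta}{n\sigma^2}\Big\}\Big\rceil,$$

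where terms with $S_t=0$ are omitted.

**Theorem 3.3.** *Fix $n$, constants $L,\Delta,\sigma>0$, and any open-loop method.*

*(a) For every $T$, there is a finite-dimensional homogeneous instance on which, surely, $\|\nabla f(x_i^t)\|^2=\varepsilon_T^2$ for all $i\in[n]$ and $t\in[T]$.*

*(b) Suppose that, for each $T\ge T_0$ and each homogeneous instance, $\min_{i,\,t\le T}\|\nabla f(x_i^t)\|^2\le h(T)\rho_T$ holds with positive probability. Then*

$$\sum_{T\ge T_0}\frac1{T\,h(T)^2}\le1032\,M^2. \tag{6}$$

*(c) If $h>0$ and $\sum_T1/(Th(T)^2)=\infty$, there is a single homogeneous instance on a Hilbert space on which, surely,*

$$\limsup_{T\to\infty}\frac{\min_{i,\,t\le T}\|\nabla f(x_i^t)\|^2}{h(T)\rho_T}=\infty.$$

*Parts (a) and (b) also hold if the coefficients in (2) depend on the norms of the stochastic gradients observed so far. In that case, $\alpha_k$ and $M$ refer to the coefficients obtained when all these norms equal $\sigma$.*

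The condition (6) is also sufficient.

**Theorem 3.4.** *Let (A1)–(A4) hold, and let $h>0$ be non-decreasing with $\sum_{t\ge1}1/(th(t)^2)\le1$. Run DSGD with*

$$\alpha_t=\min\Big\{\alpha_{\max},\;\frac1{h(t)}\sqrt{\frac{\Delta}{Lvt}}\Big\}.$$

*With probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$X^T\le C\Big(1+\frac{v\ell}{N_0L\Delta}\Big)\Big(h(T)\rho_T+\frac{N_0L\Delta}T\Big).$$

*The price of the horizon.* An overhead of order $\sqrt{\log T\log\log T}$ is impossible, while $\sqrt{\log T}\,\log\log T$ is attainable. For $\alpha_t\propto t^{-1/2}$ and for AdaGrad-Norm, $\varepsilon_T^2$ is of order $\log T/\sqrt T$, so the familiar logarithm is necessary. Doubling the horizon *without* resetting the model is a predetermined schedule, and is subject to (6) as well.

*The benchmark.* Since $S_t^2\le tQ_t$, we always have $\varepsilon_T^2\ge\min\{L\Delta,\sigma^2/2,\rho_T/(8M)\}$. Thus $\rho_T$ is the best rate even for a schedule tuned to $T$.

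*Linear speed-up.* The leading term in Theorem 3.4 scales as $1/\sqrt n$. The loss of speed-up found by Armacki & Sayed (2025) is therefore not inherent to time-varying step-sizes.

### 3.3 Step-Sizes with Feedback

**Theorem 3.5.** *Let (A1)–(A4) hold, run Algorithm 1, and put $\Lambda=L\Delta+v\ell/N_0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$X^T\le C\Big(\sigma\sqrt{\frac{\Lambda}{nT}}+\frac{N_0\Lambda}T\Big).$$

*Moreover, $\sqrt T\,X^T\to0$ almost surely.*

*One run for all horizons.* The algorithm does not use $T$, $\Delta$ or $\delta$. The bound remains valid if the stopping time is chosen by inspecting the run. Whenever $\ell\le nN_0L\Delta/\sigma^2$, it reads

$$X^T\le C\big(\rho_T+N_0L\Delta/T\big).$$

By Theorem 3.3(b) and (c), no open-loop method satisfies either conclusion of Theorem 3.5.

*Network effect and transient time.* With the other parameters fixed, (3) allows $N_0=\mathcal O(n/(1-\lambda)^2)$. The term $\rho_T$ then dominates after $\mathcal O(n^3/(1-\lambda)^4)$ rounds, as it does for horizon-tuned DSGD.

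*Comparison with Armacki & Sayed (2025).* Their leading term, for one prescribed $T$, is $\sigma\sqrt L\,(\Delta+\log(2d/\delta))/\sqrt{nT}$. Ours holds for all $T$ at once, is dimension-free, and depends on $\Delta$ and $\ell$ only through square roots.

### 3.4 Polyak–Łojasiewicz Costs

**Theorem 3.6.** *Let (A1)–(A4) hold, and suppose that $\|\nabla f\|^2\ge2\mu(f-f^\star)$, with $\kappa=L/\mu\ge1$. Run Algorithm 1 unchanged. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$\frac{2\mu}{nT}\sum_{t\in[T]}\sum_{i\in[n]}\big(f(x_i^t)-f^\star\big)\le X^T\le C\Big(\frac{\kappa\sigma^2}{nT}\log\frac{eT(1+L\Delta/v)}\delta+\frac{N_0L\Delta}T\Big).$$

The algorithm does not need to know $\mu$, or whether the condition holds. Predetermined schedules cannot adapt in this way.

**Proposition 3.7.** *Suppose DSGD with a predetermined schedule satisfies the hypothesis of Theorem 3.3(b). Run it on $f_i(x)=Lx^2/2$, from $x^1=0$, with independent symmetric noise $\pm\sigma$. For every $T\ge T_0$ with $h(T)\rho_T<\min\{L\Delta,\sigma^2/2\}$,*

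$$\mathbb EX^T\ge\frac{\rho_T}{240\,h(T)}-\frac{v\log(eT)}T.$$

Hence a schedule that is within logarithmic factors of optimal on general costs has $\mathbb EX^T\ge T^{-1/2-o(1)}$ on a scalar quadratic. Algorithm 1 achieves $\mathcal O(\log T/T)$ there.

## 4. Proof Outlines and Discussion

*Proof sketch of Theorem 3.3.* The noise of round $k$ enters a fresh block of $n$ coordinates, one for each user. However the users combine their gradients, this block has norm at least of order $\alpha_k\sqrt v$. A radial plateau turns this into a permanent increase of order $Lv\alpha_k^2$ in the cost. The accumulated increase pays for a long descent along a slope of size $\varepsilon$. Large steps at one time scale thus harm all later scales, and Hardy's inequality quantifies the trade-off.

*Proof sketch of Theorems 3.5 and 3.6.* An epoch acts as one gradient step with error variance of order $\theta_k=v/N_k$. When noise dominates, $\theta_k$ tends to halve. When the gradient dominates, the decrease in the cost pays for doubling it. Hence $\sum_k\theta_k\le C\Lambda$.

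The gradient changes more slowly than the step-size can react, so its squared norm stays of order $\theta_k$ or less whenever $N_k>N_0$. Each such epoch then contributes about $N_k\theta_k=v$ to $TX^T$. Finally, $T$ rounds contain $\mathcal O(\sqrt T)$ epochs in general, and $\mathcal O(\kappa\log T)$ epochs for Polyak–Łojasiewicz costs.

*Scope.* Algorithm 1 needs upper bounds on $L,\sigma,A,B$ and $\lambda$, and its constants are not optimized. The instances in Theorem 3.3(a) have dimension up to $nT+1$. Theorem 3.6 concerns time averages rather than the last iterate.

## 5. Conclusion

For predetermined schedules, the price of an unknown horizon is described by the convergence of $\sum_T1/(Th(T)^2)$, and it does not include the linear speed-up. A displacement test removes this price and also adapts to Polyak–Łojasiewicz costs. It remains open whether the lower bound holds in fixed dimension, and whether the feedback rule can dispense with $L$ and $\sigma$.

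## Appendix A. Useful Inequalities and Technical Results

We use three known inequalities.

- **Ville.** A non-negative supermartingale started at $U$ stays at most $U/\delta$ forever, with probability at least $1-\delta$.
- **Hardy.** For $q_k\ge0$, we have $\sum_T\big(\frac1T\sum_{k\le T}q_k\big)^2\le4\sum_kq_k^2$.
- **Pinelis (1994, Theorem 3.1).** Let $d_j$ be martingale differences in a separable Hilbert space and let $b>0$. If $\mathbb E[e^{b\|d_j\|}-b\|d_j\|\mid\text{past}]\le c_j$ for constants $c_j$, then $\mathbb P(\max_m\|\sum_{j\le m}d_j\|\ge r)\le2e^{-br}\prod_jc_j$.

**Proof of Lemma 3.1.** Let $U=\|z_i^t\|$. We claim that, for all $b>0$,

$$\mathbb E_t[e^{bU}-bU]\le e^{b^2\sigma_i^2}. \tag{7}$$

If $b\sigma_i\le1$, this follows from $e^x-x\le e^{x^2}$ and Jensen's inequality. Otherwise, $bU\le b^2\sigma_i^2/2+U^2/(2\sigma_i^2)$ gives $\mathbb E_te^{bU}\le e^{(b^2\sigma_i^2+1)/2}\le e^{b^2\sigma_i^2}$.

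Since $e^y-y\le e^{|y|}-|y|$ and the noise is centered, (7) gives $\mathbb E_te^{\langle w,z_i^t\rangle/n}\le e^{\sigma_i^2\|w\|^2/n^2}$. Multiplying over users proves part 1.

Part 2 holds because $\omega_t^2/\sigma^2$ is a convex combination of the variables $\|z_i^t\|^2/\sigma_i^2$.

For part 3, apply Pinelis's inequality to the differences $z_i^s/n$, ordered by round and then by user. By (7), after optimizing $b$, the maximal norm exceeds $r$ with probability at most $2e^{-r^2/(4Nv)}$. The expectation is thus at most $1+2\int_0^\infty e^{y-3y}dy=2$. ∎

**Proof of Lemma 3.2.** Averaging (1) gives (4) with $b^t=\frac1n\sum_i(\nabla f_i(x_i^t)-\nabla f_i(\bar x^t))$.

The deviations $x_i^{t+1}-\bar x^{t+1}$ are obtained by applying $W-J$ to the vectors $x_i^t-\bar x^t-\alpha_t(g_i^t-\nabla f(\bar x^t))$. Therefore

$$e_{t+1}\le\lambda(1+L\alpha_t)e_t+\lambda\alpha_t(A+B\gamma_t+\omega_t).$$

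Since $N_0\ge\max\{1,\tau^2\}\ge\tau$, we have $L\alpha_t\tau\le1/2$, and so $\lambda(1+L\alpha_t)\le\tilde\lambda$. Also $\lambda=2\tau(1-\tilde\lambda)$, which gives (5). ∎

**Lemma A.1.** *Let $U_k$ be adapted with $\mathbb E[e^{U_k}\mid\text{past}]\le e$, and let $w_k\in[0,w]$ be predictable, where $w>0$ is a constant. With probability at least $1-\delta$, $\sum_{k\le m}w_k(U_k-1)\le w\log(1/\delta)$ for all $m$.*

*Proof.* By Jensen's inequality, $\exp\big(\sum_{k\le m}w_k(U_k-1)/w\big)$ is a supermartingale. Apply Ville's inequality. ∎

The next lemma makes a function bounded below without changing it at selected points. It is a variant of the interpolation argument of Drori & Shamir (2020), proved here with the envelopes of Lasry & Lions (1986).

**Lemma A.2.** *Let $\nabla F$ be $L/2$-Lipschitz on a Hilbert space. There is an $f\ge-\Delta$ with $L$-Lipschitz gradient such that $f(x)=F(x)$ and $\nabla f(x)=\nabla F(x)$ whenever*

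$$F(x)-\frac{\|\nabla F(x)\|^2}{2L}\ge-\Delta. \tag{8}$$

*Proof.* Define the finite functions

$$\Pi(y)=\sup_u\Big\{F(y+u)-\frac L2\|u\|^2\Big\},\qquad f(x)=\inf_y\Big\{\max\{\Pi(y),-\Delta\}+\frac L2\|x-y\|^2\Big\}.$$

The function $\psi=\max\{\Pi,-\Delta\}+\frac L4\|\cdot\|^2$ is a supremum of convex functions. Hence

$$f(x)+\tfrac L2\|x\|^2=\inf_y\big\{\psi(y)+\tfrac L4\|y-2x\|^2\big\}$$

is convex. Also, $f-\frac L2\|\cdot\|^2$ is concave, being an infimum of affine functions. As $f$ is locally bounded, these two properties imply that $\nabla f$ exists and is $L$-Lipschitz.

Clearly $f\ge-\Delta$, and taking $u=x-y$ shows $f\ge F$. For $y=x-\nabla F(x)/L$, the concave problem defining $\Pi(y)$ is solved by $u=\nabla F(x)/L$. Thus $\Pi(y)$ equals the left side of (8). If (8) holds, this choice of $y$ gives $f(x)\le F(x)$. Then $x$ minimizes $f-F\ge0$, so the values and gradients agree at $x$. ∎

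## Appendix B. Proofs for Predetermined Step-Sizes

**Proof of Theorem 3.3(a).** Take $x^1=0$, $\varepsilon=\varepsilon_T$ and $\hat\sigma^2=\sigma^2-\varepsilon^2\ge\sigma^2/2$. Let $k_1<\dots<k_a$ be the rounds before $T$ with positive step-size, and set $r_l=\alpha_{k_l}\hat\sigma/\sqrt n$. For $y\in\mathbb R^n$, let

$$\chi_l(y)=\frac L2\int_0^{\|y\|}\min\{s,(r_l-s)_+\}\,ds.$$

The gradient of $\chi_l$ is $L/2$-Lipschitz and vanishes at $0$. On $\{\|y\|\ge r_l\}$ the gradient also vanishes, and $\chi_l=Lr_l^2/8\ge Lv\alpha_{k_l}^2/16$.

On points $x=(u,y_1,\dots,y_{a+1})\in\mathbb R\times(\mathbb R^n)^{a+1}$, define

$$F(x)=-\varepsilon u+\sum_{l\le a}\chi_l(y_l).$$

Give every user the function $f$ of Lemma A.2. Let $l(x)$ be the first index with $y_l=0$, or $a+1$ if there is none. The oracle of user $j$ returns $\nabla f(x)$ plus $\hat\sigma\xi$ in coordinate $j$ of block $l(x)$, where $\xi$ is a uniform sign. The origin satisfies (8), so $f(0)-f^\star\le\Delta$ and the instance is homogeneous.

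We prove by induction on $t\le T$ that, at every $x_i^t$:

- $\|y_l\|\ge r_l$ if $k_l<t$, and all other blocks are zero;
- $\nabla f(x_i^t)=(-\varepsilon,0,\dots,0)$.

Assume this for all earlier rounds. The noise of round $k_l$ then lies in block $l$, and rounds with zero step-size contribute nothing. For $k_l<t$, (2) and the Cauchy–Schwarz inequality give

$$\|y_l\|=\hat\sigma\Big(\sum_j(c_{ij}^{t,k_l})^2\Big)^{1/2}\ge\frac{\hat\sigma}{\sqrt n}\sum_jc_{ij}^{t,k_l}\ge r_l.$$

The other blocks are zero, so $\nabla F(x_i^t)=(-\varepsilon,0,\dots,0)$. Moreover $0\le u\le M\varepsilon S_{t-1}$. By the definition of $\varepsilon_T$,

$$F(x_i^t)-\frac{\varepsilon^2}{2L}\ge-M\varepsilon^2S_{t-1}+\frac{LvQ_{t-1}}{16}-\frac\Delta2\ge-\Delta.$$

Thus (8) holds and $\nabla f=\nabla F$ at $x_i^t$, which closes the induction.

Every stochastic gradient in this run has squared norm $\varepsilon^2+\hat\sigma^2=\sigma^2$. The same induction therefore covers norm-dependent coefficients, and the resulting schedule does not depend on $T$. ∎

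**Proof of Theorem 3.3(b).** Put $a_k=\alpha_k\sqrt{Lv/\Delta}$, $D_k=1+\sum_{j\le k}a_j^2$ and $q_k=a_k/D_k$. Then

$$\sum_kq_k^2\le\sum_k\Big(\frac1{D_{k-1}}-\frac1{D_k}\Big)\le1.$$

For $t<T$, since $D_k$ is non-decreasing,

$$\frac{\sqrt{L\Delta v}\,S_t}{\Delta+LvQ_t}=\frac1{D_t}\sum_{k\le t}a_k\le\sum_{k\le T}q_k.$$

Consequently,

$$\frac{\rho_T^2}{T\varepsilon_T^4}=\frac{L\Delta v}{T^2\varepsilon_T^4}\le\frac{4T_0}{T^2}+256M^2\Big(\frac1T\sum_{k\le T}q_k\Big)^2.$$

Hardy's inequality and $\sum_{T\ge T_0}T^{-2}\le2/T_0$ yield

$$\sum_{T\ge T_0}\frac{\rho_T^2}{T\varepsilon_T^4}\le8+1024M^2. \tag{9}$$

By part (a), $h(T)\rho_T\ge\varepsilon_T^2$, and (6) follows. ∎

**Proof of Theorem 3.3(c).** By (9), the ratio $\varepsilon_T^2/(h(T)\rho_T)$ is unbounded. Choose $T_1<T_2<\cdots$ such that it is at least $4^m$ at $T_m$, and set $\beta_m^2=2^{-m-2}\varepsilon_{T_m}^2$. Then $\sum_m\beta_m^2\le L\Delta/4$.

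Let $\phi_m(0)=0$. Let $\phi_m'$ equal $-\beta_m$ on $(-\infty,M\beta_mS_{T_m-1}]$, then increase with slope $L/2$ until it reaches $0$, and remain $0$ afterwards. Repeat the construction of part (a) with $\hat\sigma=\sigma$, with a block for every round of positive step-size, and with $-\varepsilon u$ replaced by $\sum_m\phi_m(u_m)$.

The induction is unchanged for the blocks. For $t\le T_m$, the coordinate $u_m$ lies in $[0,M\beta_mS_{t-1}]$, where $\phi_m'=-\beta_m$. Using $\inf\phi_m$ for $t>T_m$, we obtain in every round

$$\phi_m(u_m)\ge-M\beta_m^2S_{\min\{t,T_m\}-1}-\frac{\beta_m^2}L\ge-2^{-m}\frac{\Delta+LvQ_{t-1}}{64}-\frac{\beta_m^2}L.$$

The blocks contribute $LvQ_{t-1}/8$, and $\|\nabla F\|^2\le L\Delta/4$ at the iterates. So the left side of (8) is at least $-\Delta(\frac1{64}+\frac14+\frac18)$, and the induction continues forever.

For all $t\le T_m$, we conclude that $\|\nabla f(x_i^t)\|^2\ge\beta_m^2\ge2^{m-2}h(T_m)\rho_{T_m}$. ∎

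**Proof of Theorem 3.4.** All sums are over $t\in[T]$. Square (5) using convexity, multiply by $\alpha_{t+1}\le\alpha_t$, and sum. Since $e_1=0$,

$$\sum\alpha_te_t^2\le12\tau^2\sum\alpha_t^3(A^2+B^2\gamma_t^2+\omega_t^2).$$

By (3) and $\alpha_t\le\alpha_{\max}$, this gives

$$L^2\sum\alpha_te_t^2\le12\eta^2\sum\alpha_t\gamma_t^2+12\eta Lv\sum\alpha_t^2(1+\omega_t^2/\sigma^2). \tag{10}$$

For $\alpha_t\le1/(2L)$, Lemma 3.1 of Armacki & Sayed (2025) states that

$$f(\bar x^{t+1})\le f(\bar x^t)-\frac{\alpha_t}2\gamma_t^2-\alpha_t\langle\nabla f(\bar x^t),\bar z^t\rangle+L\alpha_t^2\|\bar z^t\|^2+\frac{\alpha_tL^2}2e_t^2.$$

Apply Lemma 3.1(1) with $w=-\alpha_t\nabla f(\bar x^t)/(4v\alpha_{\max})$, followed by Ville's inequality. Also apply Lemma A.1, with weights $\alpha_t^2$, to $\|\bar z^t\|^2/(12v)$ and to $\omega_t^2/\sigma^2$. With probability at least $1-\delta$, for all $T$,

$$-\sum\alpha_t\langle\nabla f(\bar x^t),\bar z^t\rangle\le\frac14\sum\alpha_t\gamma_t^2+Cv\alpha_{\max}\ell,$$

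$$\sum\alpha_t^2\Big(\frac{\|\bar z^t\|^2}v+\frac{\omega_t^2}{\sigma^2}\Big)\le C(Q_T+\alpha_{\max}^2\ell).$$

Summing the descent inequality and using (10), we obtain

$$\sum\alpha_t(\gamma_t^2+L^2e_t^2)\le C(\Delta+LvQ_T+v\alpha_{\max}\ell).$$

The left side is at least $\alpha_TTX^T/2$, and $LvQ_T\le\Delta$. Finally,

$$\frac{\Delta}{T\alpha_T}\le h(T)\rho_T+\frac{64N_0L\Delta}T,$$

which proves the claim. ∎

**Proof of Proposition 3.7.** Let $a_t=L\alpha_t$, $w_t=L^2\mathbb E(\bar x^t)^2/v$ and $u_t=w_t+1/T$. Then $w_1=0$ and

$$w_{t+1}=(1-a_t)^2w_t+a_t^2\ge\frac{w_t}{1+w_t}.$$

In particular, $u_{t+1}\ge u_t/(1+w_t)$. With $U=\max\{u_t,u_{t+1}\}$, we claim that

$$a_t\le\log(u_{t+1}/u_t)+7U.$$

If $w_t>1$, then $a_t\le\sqrt{w_{t+1}}\le U$ and the logarithm is at least $-U$. If $w_t\le1$, the logarithm equals $(u_{t+1}-u_t)/y$ for some $y\in[u_t/2,U]$. Since $u_{t+1}-u_t\ge a_t^2-2a_tu_t$, it is at least $a_t^2/U-4a_t\ge a_t-7U$. This proves the claim.

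Summing over $t<T$ and using $\log(1+Tw_T)\le\log T+w_T$ gives

$$LS_{T-1}\le\log T+14+15\sum_{t\le T}w_t.$$

By Jensen's inequality, $\mathbb EX^T\ge\frac vT\sum_{t\le T}w_t$. Also, $\varepsilon_T^2\le h(T)\rho_T<\min\{L\Delta,\sigma^2/2\}$ forces $S_{T-1}\ge\Delta/(16h(T)\rho_T)$. Combining the three inequalities completes the proof. ∎

## Appendix C. Proofs for Step-Sizes with Feedback

Every entry of $W^p$ is at least $1/n-\lambda^p>0$ when $n\ge2$. The outcome of the test therefore reaches all users in $p$ rounds, and Algorithm 1 is well defined.

Let $\bar x_{(k)}$ be the average model at the start of epoch $k$, and define

$$G_k=\|\nabla f(\bar x_{(k)})\|,\qquad\Phi_k=128L\big(f(\bar x_{(k)})-f^\star\big),\qquad\theta_k=s_k^2=v/N_k.$$

Note that $\theta_k\le\theta_1$ and $\theta_k/2\le\theta_{k+1}\le2\theta_k$.

Within epoch $k$, number the rounds $t=1,\dots,N+2p$, where $N=N_k$. Set

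$$\nu_t=(1-\tilde\lambda)\sum_{j<t}\tilde\lambda^{t-1-j}\frac{\omega_j}\sigma,$$

$$Z_k^2=1+\frac1{Nv}\max_{t\le N}\Big\|\sum_{j\le t}\bar z^j\Big\|^2+\frac1N\sum_{t\le N}\nu_t^2+\nu_{N+1}^2.$$

The start and length of the epoch are determined by the preceding history $\mathcal G_k$. The weights in $\nu_t$ sum to at most one, so $\mathbb E[e^{\nu_t^2}\mid\mathcal G_k]\le e$. Lemma 3.1 and convexity, with weights $(1,12,1,1)/15$, give

$$\mathbb E\big[\exp(Z_k^2/15)\mid\mathcal G_k\big]\le e. \tag{11}$$

To account for disagreement inherited from earlier epochs, let $Y_0=P_0=0$ and

$$Y_k=\max\{Z_k,Y_{k-1}/2\}\ge1,\qquad P_k=\theta_kY_k^2,\qquad H_k=G_k+s_kY_k.$$

The next three lemmas hold on every sample path.

**Lemma C.1.** *For every epoch $k$:*

1. $|G_{k+1}-G_k|\le H_k/32$;
2. $\|\hat g_k-\nabla f(\bar x_{(k)})\|\le H_k/8+s_kY_k$;
3. $\Phi_{k+1}\le\Phi_k-\frac34G_k^2+3P_k$;
4. *the sum of $\frac1n\sum_i\|\nabla f(x_i^t)\|^2$ over the rounds of the epoch is at most $5N_kH_k^2$.*

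*Proof.* We drop the index $k$. Alongside the lemma, we prove by induction that each epoch starts with

$$\sqrt n\,Le_1\le\eta^2H. \tag{12}$$

This holds in the first epoch, and in every epoch if $n=1$. Define

$$\Gamma=\max_{t\le N+1}\gamma_t,\qquad D=L\max_{t\le N+1}\|\bar x^t-\bar x^1\|,\qquad E=L\max\Big\{\Big(\frac1N\sum_{t\le N}e_t^2\Big)^{1/2},\,e_{N+1}\Big\}.$$

Unrolling (5) gives, for $t\le N+1$,

$$Le_t\le Le_1+\frac{2\eta\tau}N(A+B\Gamma+\sigma\nu_t).$$

By (3), $\tau B\le N$ and $\tau(A+\sigma)/N\le s$. Together with (4) and (12), this gives

$$E\le\eta^2H+2\eta(\Gamma+sZ),\qquad D\le\eta(\Gamma+sZ+E),\qquad\Gamma+sZ\le H+D.$$

Substituting the first and third inequalities into the second, with $\eta=1/64$, we find

$$D\le2\eta H,\qquad E\le3\eta H. \tag{13}$$

The average does not move in rounds with step-size $0$, so part 1 follows.

After $p$ such rounds, the disagreement satisfies

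$$\sqrt n\,Le_{N+p+1}\le\sqrt n\lambda^pE\le\eta^2H/4, \tag{14}$$

and the remaining $p$ rounds do not increase it. Since $s_{k+1}Y_{k+1}\ge s_kY_k/3$, part 1 gives $H_{k+1}\ge(\frac13-\frac1{32})H_k\ge H_k/4$. This proves (12) for the next epoch.

By (4) and (13),

$$\bar x_{(k+1)}=\bar x_{(k)}-\frac\eta L\big(\nabla f(\bar x_{(k)})+r\big),\qquad\|r\|\le D+E+sZ\le5\eta H+sY.$$

User 1 is within $\sqrt n\,e_t$ of the average. By (12) and (14), $\hat g$ differs from $\nabla f(\bar x_{(k)})+r$ by at most $\frac54\eta H$. This proves part 2.

By smoothness, a step of size $\eta/L\le1/L$ with gradient error $r$ changes $f$ by at most $\frac\eta{2L}(\|r\|^2-G^2)$. Since $\|r\|\le\frac5{64}G+\frac{69}{64}sY$, we have $\|r\|^2\le G^2/4+3P$. This proves part 3.

Finally, $\frac1n\sum_i\|\nabla f(x_i^t)\|^2\le2\Gamma^2+2L^2e_t^2$, and $e_t\le e_{N+1}$ for $t>N$. The sum in part 4 is thus at most $2(N+2p)(\Gamma^2+E^2)\le5NH^2$. ∎

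**Lemma C.2.** *The $\mathcal G_k$-measurable potential $V_k=\Phi_k+625\,\theta_k+6P_{k-1}$ satisfies*

$$V_{k+1}\le V_k-\Big(\frac{G_k^2}2+P_{k-1}+160\,\theta_k\Big)+150\,\theta_k\Big(\frac{Z_k^2}{15}-1\Big).$$

*Proof.* Lemma C.1(2) gives $\|\hat g_k\|\le\frac98H_k$. The test passes only if $\theta_k<10^{-4}\|\hat g_k\|^2$. Hence, for either outcome,

$$\theta_{k+1}\le\frac{\theta_k}2+\frac32\cdot10^{-4}\|\hat g_k\|^2\le\frac{\theta_k}2+4\cdot10^{-4}(G_k^2+P_k).$$

Combining this with Lemma C.1(3),

$$V_{k+1}\le\Phi_k-\frac{G_k^2}2+312.5\,\theta_k+10P_k.$$

Now substitute $P_k\le\theta_kZ_k^2+\theta_kY_{k-1}^2/4\le\theta_kZ_k^2+P_{k-1}/2$. ∎

**Lemma C.3.** *For every $m\ge1$,*

$$\sum_{k\le m}N_kH_k^2\le N_0\sum_{k\le m}H_k^2+Cv\sum_{k\le m}Z_k^2.$$

*Proof.* Let $R_k=H_k/s_k$ if $N_k>N_0$, and $R_k=0$ otherwise. Then $R_1=0$ and $N_kH_k^2\le N_0H_k^2+vR_k^2$. We claim that

$$R_{k+1}\le\tfrac34R_k+343\,Y_{k+1}. \tag{15}$$

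We may assume $N_{k+1}>N_0$. By Lemma C.1(1),

$$R_{k+1}\le\frac{33}{32}\cdot\frac{H_k}{s_{k+1}}+Y_{k+1}.$$

If test $k$ passed, then $N_k=2N_{k+1}>N_0$ and $s_{k+1}=\sqrt2s_k$. Since $33/(32\sqrt2)<3/4$, (15) follows.

If it failed, Lemma C.1(2) gives $G_k\le100s_k+H_k/8+s_kY_k$, and so $H_k\le117s_kY_k$. Now $s_{k+1}=s_k/\sqrt2$ and $Y_k\le2Y_{k+1}$ give $R_{k+1}\le343Y_{k+1}$.

By (15) and Minkowski's inequality, $\sum_{k\le m}R_k^2\le1372^2\sum_{k\le m}Y_k^2$. Finally, $Y_k^2\le Z_k^2+Y_{k-1}^2/4$ implies $\sum_{k\le m}Y_k^2\le\frac43\sum_{k\le m}Z_k^2$. ∎

**Proof of Theorem 3.5.** By (11), Lemma A.1 applies to $U_k=Z_k^2/15$. Use it once with weights $\theta_k$ and once with unit weights. With probability at least $1-\delta$, for all $m$,

$$\sum_{k\le m}\theta_k\Big(\frac{Z_k^2}{15}-1\Big)\le\theta_1\ell,\qquad\sum_{k\le m}Z_k^2\le15(m+\ell).$$

We work on this event. Summing Lemma C.2, with $V_k\ge0$ and $V_1\le128L\Delta+625\,\theta_1$, gives

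$$\sum_{k\ge1}(G_k^2+P_k+\theta_k)\le C\Lambda. \tag{16}$$

In particular, $\sum_kH_k^2\le C\Lambda$.

Let $m_T$ be the index of the epoch containing round $T$. Lemmas C.1(4) and C.3, together with $v\ell\le N_0\Lambda$, yield

$$TX^T\le C\big(N_0\Lambda+v\,m_T\big)\quad\text{for all }T. \tag{17}$$

The first $m_T-1$ epochs are complete, so $\sum_{k<m_T}N_k\le T$. By the Cauchy–Schwarz inequality, for every $j\le m_T$,

$$(m_T-j)^2\le T\sum_{k\ge j}\frac1{N_k}=\frac Tv\sum_{k\ge j}\theta_k. \tag{18}$$

Taking $j=1$ and using (16), we get $v\,m_T\le v+C\sqrt{Tv\Lambda}$. Substituting into (17) proves the stated bound.

Next, let $T\to\infty$ and then $j\to\infty$ in (18). Since $\sum_k\theta_k<\infty$, we obtain $m_T=o(\sqrt T)$, and (17) gives $\sqrt TX^T\to0$. This has probability at least $1-\delta$ for every $\delta$, so it holds almost surely. ∎

**Proof of Theorem 3.6.** The first inequality is the Polyak–Łojasiewicz condition, averaged over users and rounds.

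The same condition gives $G_k^2\ge\Phi_k/(64\kappa)$, and therefore

$$\frac{G_k^2}2+P_{k-1}+160\,\theta_k\ge\frac{V_k}{128\kappa}.$$

By (11) and Jensen's inequality, $\mathbb E[Z_k^2\mid\mathcal G_k]\le15$. Lemma C.2 then shows that $e^{(k-1)/(128\kappa)}V_k$ is a non-negative supermartingale. By Ville's inequality, with probability at least $1-\delta/2$, for all $k$,

$$\frac{625\,v}{N_k}\le V_k\le\frac{2V_1}\delta\,e^{-(k-1)/(128\kappa)}.$$

If $m_T\ge2$, take $k=m_T-1$, for which $N_k\le T$. Since $V_1\le625(L\Delta+v)$, we obtain

$$m_T\le2+128\kappa\log\frac{2T(1+L\Delta/v)}\delta.$$

This also holds when $m_T=1$. Substituting into (17), applied with $\delta/2$, completes the proof. ∎
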